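\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\sH}{\mathsf H}
\newcommand{\sM}{\mathsf M}
\newcommand{\ii}{\mathrm i}
\newcommand{\ep}{\epsilon}
\newcommand{\rin}{\rho^{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Heavier, not flatter: the limit of momentum SGD\\ beyond the two-thirds scaling}
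\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum speeds up the noise-driven motion of stochastic gradient descent (SGD) along a manifold of minimizers. Cowsik, Can and Glorioso derived a limiting drift-diffusion for $1-\beta=C\eta^\gamma$ by sending the noise strength to zero before the learning rate $\eta$. They argued heuristically that it breaks down above $\gamma=2/3$. We keep the noise strength fixed and determine what replaces it. For $\gamma>2/3$ the weights follow a fast Hamiltonian flow along the manifold, and the first integrals of this flow diffuse over $1/(1-\beta)$ steps. Under conditions on the Hessian spectrum and the noise, we prove convergence to this diffusion for $2/3<\gamma<4/5$, in every dimension and with no ergodicity or integrability assumption. The exponent $4/5$ is sharp. For one-dimensional valleys we obtain an explicit stochastic differential equation, valid for all $\gamma\in(2/3,1)$ in the absence of resonances. We also show that label noise typically stops selecting the flattest minimum in this regime.
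\end{abstract}

\section{Introduction}

An overparametrized model has a manifold $\Gamma$ of zero-loss weights, and gradient noise keeps moving the weights along $\Gamma$ after the loss has converged. For label noise this motion lowers the trace of the Hessian \citep{blanc,li}. It is slow, and momentum is a natural way to speed it up. We study the heavy-ball iteration in $\R^D$,
\begin{equation}\label{sgd}
\pi_{k+1}=\beta\pi_k-\nabla L(w_k)+\ep\,\sigma(w_k)\xi_k,\qquad w_{k+1}=w_k+\eta\pi_{k+1},\qquad \beta=1-C\eta^\gamma,
\end{equation}
where the $\xi_k$ are i.i.d.\ with mean zero and identity covariance.

The main theorem of \citet{ccg} describes the motion along $\Gamma$ by a first-order drift-diffusion, in the limit $\ep\to0$ followed by $\eta\to0$. For label noise, meaning $\sigma\sigma^\top=c\nabla^2L$ on $\Gamma$, it gives a displacement per step of
\begin{equation}\label{old}
-\frac{c\,\ep^2\eta^{2-2\gamma}}{4C^2}\,P_L\nabla\Tr\nabla^2L .
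\end{equation}
Comparing this rate with the memory of the momentum, they propose $\gamma=2/3$ as the best exponent. Above it they expect a different kind of transport, on the timescale $\eta^{-\gamma}$. Their theorem cannot detect this transition, since it gives (\ref{old}) on both sides of $2/3$. At fixed $\ep$, the strongest limit theorem we know in the literature is that of \citet{wang}, which covers $\gamma<1/2$.

In this work we fix $\ep$ and prove limit theorems for $\gamma>2/3$.

\textbf{Notation.} $P_L(y)$ is the orthogonal projector onto $T_y\Gamma$, $\Sigma=\sigma\sigma^\top$, and $\Sigma_{LL}=P_L\Sigma P_L$. We write $\ip fg$ for the integral of $fg$, and $H^1$ for the Sobolev space of $L^2$ functions with gradient in $L^2$. The letter $K$ denotes constants independent of $\eta$. Unless stated otherwise, limits are taken as $\eta\to0$ with $\ep,C,\gamma$ fixed.

\subsection{Heuristic Picture of Heavy Momentum}

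Three combinations of the hyperparameters govern the dynamics:
\begin{equation}\label{params}
\delta=1-\beta,\qquad \mu=\ep\sqrt{\eta/\delta}\ \propto\ \eta^{(1-\gamma)/2},\qquad \kappa=\ep\eta\delta^{-3/2}\ \propto\ \eta^{1-3\gamma/2}.
\end{equation}
Friction acts over $\tau_1=1/\delta$ steps. It balances the noise when the weights are at distance of order $\mu$ from $\Gamma$. The drift (\ref{old}) acts over $\tau_2=\delta^2/(\ep\eta)^2$ steps, and $\kappa^2=\tau_1/\tau_2$. Sending $\ep\to0$ first forces $\kappa\to0$. At fixed $\ep$ and $\gamma>2/3$ we have instead $\kappa\to\infty$.

Let $\omega_i(y)^2$ be the nonzero Hessian eigenvalues at $y\in\Gamma$. Each transverse mode oscillates with a period of order $\eta^{-1/2}$ steps. Its action $I_i$, the ratio of energy to frequency, is nearly constant over many periods. The motion along $\Gamma$ therefore feels the potential $\sum_iI_i\omega_i(y)$.

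For small $\kappa$ the actions relax before $y$ moves. With label noise their means are $c\omega_i/2$, in units of $\mu^2$, and the resulting force reproduces (\ref{old}). For large $\kappa$ the order is reversed. The weights swing through the potential in $\sqrt{\tau_1\tau_2}$ steps with the actions frozen. Only the quantities conserved by this swinging evolve slowly enough to have a limit on the timescale $\tau_1$.

\subsection{Limit Diffusion of the First Integrals}

The swinging motion may be integrable, chaotic, or a mixture of the two. It runs for a time $\kappa$, so errors along a trajectory can grow like $e^{\kappa}$, faster than any power of $1/\eta$. We therefore follow densities instead of trajectories.

For every value of the noise, one step of (\ref{sgd}) has Jacobian determinant $\beta^D$. This bounds the density, and the noise adds a bound on some of its derivatives. We test the evolution against all $H^1$ first integrals, after a change of variables that removes the leading effect of the transverse oscillations. The limiting density is itself such a first integral, which yields uniqueness.

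Our \textbf{main contributions} are the following.
\begin{enumerate}
\item We identify the limit of (\ref{sgd}) above $\gamma=2/3$, for manifolds of any dimension (Theorem \ref{main}). It holds up to $\gamma=4/5$, and it can fail at every exponent in $[4/5,1)$ (Proposition \ref{sharp}).
\item For one-dimensional valleys we prove convergence of paths to an explicit diffusion, for arbitrary noise and for $\gamma$ up to $1$ (Theorem \ref{curve}).
\item We prove that the weights typically do not concentrate at the flattest minimum, however weak the noise is (Theorem \ref{floor}).
\end{enumerate}
These results ask more of the loss than the theorem of \citet{ccg}: smoothness, simple nonzero eigenvalues, and a condition on resonances. The iteration starts within $O(\mu)$ of $\Gamma$. We do not treat $1/2\le\gamma\le2/3$.

\section{Related Works}

\paragraph{Implicit Regularization with Momentum}
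\citet{li} derived the slow diffusion of SGD on $\Gamma$ from the theorem of \citet{katz}. \citet{damian} treated label noise with fixed momentum. \citet{wang} showed that momentum does not change the slow diffusion when $1-\beta$ is a power less than one of $\eta/(1-\beta)$, which is the range $\gamma<1/2$. Slow diffusions for Adam are derived by \citet{adam1} and \citet{adam2}, and \citet{lu} study noiseless momentum in a river valley.

\paragraph{Strong Constraining Potentials}
The potential $\sum_iI_i\omega_i$ is classical \citep{rubin,takens,bornemann}, as is the use of Birkhoff normal forms to conserve actions over long times \citep{bgg}. \citet{reich} added friction and noise, and identified the two limiting cases of frozen and thermalized oscillations. Our heuristic picture is an adaptation of his. Controlling resonances through invariant volume and cut-off small divisors goes back to \citet{anosov} and \citet{neishtadt}.

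\paragraph{Averaging over a Fast Flow}
Diffusion of first integrals is the subject of the theory of \citet{fw}. \citet{barret} obtain such limits by restricting a Dirichlet form to conserved quantities. The role of $H^1$ first integrals in fast advection appears in \citet{bhn} and \citet{ckrz}. We take the form of our limit from these works, which accelerate one given flow inside a diffusion. In our problem the flow emerges from a simultaneous singular limit, time is discrete, and the noise may be degenerate and take finitely many values.

\section{Theoretical Results}

\subsection{General setup}

\begin{assumption}\label{a1}
$L\ge0$ and $\sigma$ are smooth. $\Gamma\subset\{L=0\}$ is a smooth submanifold of dimension $M\ge1$ on which $\nabla^2L$ has rank $m=D-M\ge1$. The nonzero eigenvalues $\omega_i(y)^2$, with $\omega_i>0$, are simple and have smooth unit eigenvectors $e_i(y)$.
\end{assumption}

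This assumption is in force throughout. $\Gamma$ may be just an open piece of the zero set. Put $d_\alpha=\alpha\cdot\omega$ for $\alpha\in\mathbb Z^m$. The loss is \emph{non-resonant to order $n$} if $d_\alpha$ has no zero on $\Gamma$ for $0<|\alpha|_1\le n$. This always holds for $n=2$, and it holds for every $n$ when $m=1$. The loss has \emph{transversal resonances} if, for $|\alpha|_1=3$, the gradient of $d_\alpha$ is nonzero wherever $d_\alpha=0$.

We describe the state by $x=(y,v,a,b)\in\cX=T\Gamma\times\R^{2m}$, where
\begin{equation}\label{chart}
w=y+\mu\sum_i\omega_i^{-1/2}a_ie_i,\qquad \sqrt\eta\,\pi=\mu\Big(v+\sum_i\omega_i^{1/2}b_ie_i\Big).
\end{equation}
The space $\cX$ carries the volume $dx=dy\,dv\,da\,db$. Set
\[
z_i=a_i+\ii b_i,\qquad I_i=\tfrac12|z_i|^2,\qquad \cH=\tfrac12|v|^2+\sum_iI_i\omega_i(y),\qquad h=(\cH,I_1,\dots,I_m),
\]
and let $\cX_+$ be the set where all $I_i>0$. A function is \emph{radial} if it depends only on $(y,v,I)$.

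Let $A$ be the Hamiltonian vector field of $\cH$ on $T\Gamma$, with $z$ held fixed. Its orbits solve $\dot y=v$ and $P_L\dot v=-\sum_iI_i\nabla\omega_i$. Noise and friction are described by $\nu_i(y)=e_i^\top\Sigma e_i/(2\omega_i)$ and
\begin{gather*}
Q(f,g)=\tfrac12\nabla_vf^\top\Sigma_{LL}\nabla_vg+\sum_i\tfrac{\nu_i}2\nabla_{z_i}f\cdot\nabla_{z_i}g,\qquad \cE(f,g)=\int Q(f,g)\,dx,\\
F=v\cdot\nabla_v+\tfrac12(a\cdot\nabla_a+b\cdot\nabla_b),\qquad S=\tfrac12\Tr(\Sigma_{LL}\nabla_v^2)+\sum_i\tfrac{\nu_i}2\Delta_{z_i}-F .
\end{gather*}

\subsection{Limiting diffusion above the two-thirds scaling}

The next condition, of H\"ormander type, is used only for uniqueness of the limit.

\begin{assumption}\label{a2}
All $\nu_i$ are positive. Let $W$ range over the fields $\partial_{I_i}$ and $(P_L\sigma_l)\cdot\nabla_v$, where $\sigma_l$ are the columns of $\sigma$. Then the brackets $\mathrm{ad}_A^jW$, $j\ge0$, span the tangent space of $T\Gamma\times(0,\infty)^m$ at every point.
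\end{assumption}

We have $\mathrm{ad}_A\partial_{I_i}=\nabla\omega_i\cdot\nabla_v$, and $\mathrm{ad}_A(Y(y)\cdot\nabla_v)$ has $y$-component $-Y$. So the spanning condition holds whenever the range of $\Sigma_{LL}$ and the vectors $\nabla\omega_i$ together span $T_y\Gamma$. The assumption thus covers every positive definite $\Sigma$. It also covers label noise if the eigenvalue gradients span $T_y\Gamma$.

We work in a domain $\cO$ of one of two kinds.
\begin{itemize}
\item \emph{Global case.} $\Gamma$ is compact and $\cO=\cX$. Let $k_*$ be the first step at which $w_k$ leaves a fixed thin tubular neighborhood of $\Gamma$.
\item \emph{Local case.} $\cO$ is a connected component of $\{\psi>0\}$, where $\psi$ is a smooth function of $h$. Its closure is a compact subset of $\cX_+$, and $d\psi\ne0$ on $\partial\cO$. Let $k_*$ be the first step at which $x_k\notin\cO$.
\end{itemize}
Small local domains surround each nondegenerate local minimum of a potential $\sum_iI^0_i\omega_i$ with all $I_i^0>0$. Indeed, let $u(I)$ be the nearby minimum value for actions $I$, and take $\psi=r-|I-I^0|^2-\cH+u(I)$ with $r>0$ small. The assumptions are then needed only near that minimum.

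\begin{definition}\label{sol}
Let $\cV$ be the space of radial $\phi\in H^1(\cX)$ with compact support in $\cO$ and $A\phi=0$. A \emph{solution} with initial density $\rin$ is a family $(\rho_t)_{t>0}$ of radial functions such that:
\begin{itemize}
\item $\rho_t=0$ outside $\cO$, and $A\rho_t=0$ as a distribution;
\item on bounded time intervals, $\|\rho_t\|_1+\|\rho_t\|_\infty$ is bounded and $\cE(\rho_t,\rho_t)$ is integrable;
\item for every $\phi\in\cV$ and almost every $t$,
\begin{equation}\label{limit}
\ip{\rho_t}\phi=\ip\rin\phi-\int_0^t\big[\cE(\rho_\tau,\phi)+\ip{\rho_\tau}{F\phi}\big]\,d\tau .
\end{equation}
\end{itemize}
We identify solutions that agree almost everywhere.
\end{definition}

\begin{theorem}\label{main}
Suppose that Assumption \ref{a2} holds and that $2/3<\gamma<\gamma_*$, with $\gamma_*$ as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
Loss & transversal resonances & non-resonant to order $3$ & non-resonant to order $4$\\ \hline
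$\gamma_*$ & $9/13$ & $3/4$ & $4/5$
\end{tabular}
\end{center}
Let $x_0$ be independent of the noise, with a bounded density $\rin$ of compact support in $\cO$. Then there is exactly one solution $\rho$, and it is nonnegative. For every $t>0$ and every bounded continuous radial $f$,
\begin{equation}\label{conv}
\delta\sum_{k<t/\delta}\E\big[f(x_k);\,k<k_*\big]\longrightarrow\int_0^t\ip{\rho_\tau}f\,d\tau .
\end{equation}
For $\phi\in\cV$ no time average is needed: with $N=\lfloor t/\delta\rfloor$, the expectation $\E[\phi(x_N);N<k_*]$ converges to the right side of (\ref{limit}). In the global case $\rho_t$ is a probability density and $\mathbb P(k_*\le t/\delta)\to0$.
\end{theorem}

The proof is in Appendix \ref{appB}. Equation (\ref{limit}) is the Fokker--Planck equation of $S$, restricted to first integrals of $A$. Its unit of time is $\eta^{-\gamma}/C$ steps, the scale predicted by \citet{ccg}. In the variables (\ref{chart}) it does not depend on $\ep$, $C$, $\gamma$ or the law of $\xi$. Taking $f=f(y)$ in (\ref{conv}) gives the limiting distribution of the weights on $\Gamma$.

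\subsection{Range of exponents and loss of flattening}

We make no claim that $9/13$ and $3/4$ are optimal. The exponent $4/5$ is.

\begin{proposition}\label{sharp}
Let $\Gamma=S^2\subset\R^3$ and $\sigma=\mathrm{Id}$. Suppose that near $\Gamma$
\[
L(w)=\tfrac12(|w|-1)^2+(|w|-1)^4\,w_1w_2/|w|^2 .
\]
This loss is non-resonant to every order, and Assumption \ref{a2} holds. There is a smooth compactly supported $\rin$ for which (\ref{conv}) fails, in the global case, at every $\gamma\in[4/5,1)$.
\end{proposition}

In this example the quartic term breaks the conservation of angular momentum. The energy and the actions are more robust, and results that use only them extend to larger $\gamma$. The next two theorems need neither Assumption \ref{a2} nor a random start.

\begin{theorem}\label{curve}
Let $M=1$, let the loss be non-resonant to order $n\ge3$, and let $2/3<\gamma<n/(n+1)$. Let $\cN\subset\cX_+$ be an open radial set on which $h$ is a proper submersion, with connected fibers, onto an open set $O\subset\R^{m+1}$. Fix $x_0\in\cN$. Then $h(x_{\lfloor t/\delta\rfloor})$ converges in law, up to its exit from $O$, to the diffusion
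\begin{equation}\label{sde}
d\cH=\big(\tfrac12\overline{\Tr\Sigma}-\cH-\tfrac12\overline{|v|^2}\big)dt+dB_0,\qquad dI_i=(\overline{\nu_i}-I_i)\,dt+dB_i .
\end{equation}
Here a bar is the time average over the periodic orbit of $A$ labeled by $h$. The $B_i$ are continuous local martingales with $d[B_i,B_j]=2\,\overline{Q(h_i,h_j)}\,dt$, where $h_0=\cH$.
\end{theorem}

Convergence up to exit has the following meaning. For each compact $\mathcal K\subset O$, the processes stopped when $x_k$ leaves $\cN\cap h^{-1}(\mathcal K)$ are tight. Every limit has the law of (\ref{sde}) until it leaves the interior of $\mathcal K$.

\begin{theorem}\label{floor}
Let $\Gamma$ be compact, of any dimension, and let all $\nu_i$ be positive. Let the loss be non-resonant to order $n\ge3$, and let $2/3<\gamma<n/(n+1)$. Suppose that $y_*\in\Gamma$ and that $\nabla\omega_i(y_*)\ne0$ for some $i$. Then there is $c_*>0$, depending only on $L$, $\sigma$, $\Gamma$ and $y_*$, such that for every fixed $x_0\in\cX$,
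\[
\liminf_{t\to\infty}\ \liminf_{\eta\to0}\ \frac\delta t\sum_{k<t/\delta}\E\min\{1,|w_k-y_*|^2\}\ \ge\ c_* .
\]
\end{theorem}

Both theorems are proved in Appendix \ref{appC}. Theorem \ref{floor} applies to label noise started at rest on $\Gamma$. At a minimizer $y_*$ of $\Tr\nabla^2L$ only the sum $\sum_i\omega_i\nabla\omega_i$ must vanish, so the hypothesis on $y_*$ is typical when $m\ge2$. The flow (\ref{old}) converges to a nondegenerate minimizer from all nearby points. The actual iterates keep a positive mean square distance from it, with a lower bound that does not depend on $\ep$.

\subsection{A solvable example}

Consider the two-layer linear network $L=\frac12(w_1w_2-1)^2$ with label noise $\sigma=\nabla(w_1w_2)$. Let $\Gamma$ be one branch of the hyperbola $w_1w_2=1$. Then $m=1$, $\omega^2=y_1^2+y_2^2\ge2$ and $\nu=\omega/2$. Theorem \ref{curve} applies for every $\gamma\in(2/3,1)$, with $O=\{\cH>\sqrt2\,I>0\}$.

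The ratio $\cH/I$ is the value of $\omega$ at the turning points of the orbit. Its square is therefore the largest sharpness visited during a swing. We have $S\log I=-1$, $S\cH=\frac12\omega^2-\cH-\frac12|v|^2$ and $Q(\cH,\cH)=\frac12\omega^3I$. Hence
\[
S\log\frac\cH I=\frac{|v|^2}{2\cH}\Big(\frac{\omega^2}{2\cH}-1\Big).
\]
The orbit average of this expression is the drift of $\log(\cH/I)$ under (\ref{sde}), and it is positive whenever $\cH<1$. At low energy, label noise with heavy momentum drives the peak sharpness \emph{up}. This is opposite to the direction of (\ref{old}).

\section{Conclusion}

Above $\gamma=2/3$, the slow variables of momentum SGD are the first integrals of a mechanical system on $\Gamma$. They diffuse on the timescale of the momentum, and the bias toward a single flattest point is typically lost. Open problems include crossing eigenvalues, the identification of the limit from a start at rest, and the full limit for $M\ge2$ and $\gamma\ge4/5$.

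\appendix

\section{The conservative part of one step}\label{appA}

Throughout the appendices $2/3<\gamma<1$, $s=\sqrt\eta$ and $p=s\pi$. By (\ref{params}),
\begin{equation}\label{scales}
\mu\to0,\quad\kappa\to\infty,\quad s\mu=\delta\kappa,\quad s^2=o(\delta),\quad\delta=o(s),\qquad \kappa\mu^{n-2}\to0\iff\gamma<\tfrac n{n+1}.
\end{equation}
One step of (\ref{sgd}) is the kick $p\mapsto\beta p+\mu\sqrt\delta\,\sigma(w)\xi$ followed by $T=T_s$, where
\[
T_\tau(w,p)=\big(w+\tau(p-\tau\nabla L(w)),\ p-\tau\nabla L(w)\big).
\]
Each $T_\tau$ is a volume-preserving diffeomorphism of $\R^{2D}$. Let $X=(p,-\nabla L)$ be the Hamiltonian field of $\sH=\frac12|p|^2+L$. Put $R_i=b_i\partial_{a_i}-a_i\partial_{b_i}$ and $\Omega=\sum_i\omega_iR_i$.

If $\Gamma$ is not compact, we shrink it to a relatively compact open piece that contains the compact sets under discussion. Fix a thin tubular neighborhood $U$ of $\Gamma$. Then (\ref{chart}) identifies $U\times\R^D$ with an open subset of $\cX$, and these subsets exhaust $\cX$ as $\mu\to0$. Lebesgue measure becomes a constant multiple of $J_\mu(y,a)\,dx$, where $\frac12\le J_\mu\le2$ and $J_\mu\to1$ locally uniformly. We regard compactly supported functions on $\cX$ as functions on $\R^{2D}$, extended by zero. All $O(\cdot)$ bounds in this appendix hold on compact subsets of $\cX$.

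\begin{lemma}\label{nf}
We have $X=\Omega+O(\mu)$. On any compact subset of $\cX$, for small $\mu$, there is a change of variables $\Lambda$ with the following properties.
\begin{enumerate}
\item[(a)] If the loss is non-resonant to order $n\ge3$, then $\Lambda\to\mathrm{id}$ with all derivatives, and
\[
\Lambda_*X=\sum_i\tilde\omega_iR_i+\mu A+\mu^3Y+O(\mu^{n-1}).
\]
Here the $\tilde\omega_i$ are functions, and $Y=O(1)$ has only $(y,v)$-components.
\item[(b)] If the resonances are transversal and $0<\theta<1$, then $\Lambda\to\mathrm{id}$ in $C^1$, and
\[
\Lambda_*X=\Omega+\mu A+\mu Y',\qquad\|Y'\|_{L^2}=O(\mu^{(1-\theta)/4}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=y+\sum_i\omega_i^{-1/2}q_ie_i$, and define canonical momenta $(u,r)$ by $p\cdot dw=u\cdot dy+r\cdot dq$. Then $r_i=\omega_i^{-1/2}e_i\cdot p$ and $u=P_Lp+O(|q||p|)$. Taylor expansion gives $\sH=H_2+H_3+\cdots$, where $H_j$ is homogeneous of degree $j$ in $(u,q,r)$ and smooth in $y$. The leading term is
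\[
H_2=\tfrac12|u|^2+\sum_i\tfrac{\omega_i}2(q_i^2+r_i^2).
\]
The rescaled coordinates $(y,u/\mu,q/\mu,r/\mu)$ differ from (\ref{chart}) by $O(\mu)$ with all derivatives. We absorb this difference into $\Lambda$ and call them $(y,v,a,b)$. In these coordinates $X$ is the Hamiltonian field of $\mu^{-2}\sH=\cH+\mu H_3+\cdots$, with its $(y,v)$-components multiplied by $\mu$. In particular $X=\Omega+O(\mu)$.

Let $H_{j,\alpha}$ collect the monomials $z^{\alpha'}\bar z^{\alpha''}$ of $H_j$ with $\alpha'-\alpha''=\alpha$. Then $|\alpha|_1\le j$ and $\Omega H_{j,\alpha}=-\ii d_\alpha H_{j,\alpha}$. The radial part $H_{3,0}$ is odd in $v$, because it is cubic and $I$ has degree two. It is also even in $v$, because $\sH$ is even under $(v,b)\mapsto(-v,-b)$. Hence $H_{3,0}=0$.

(a) For $j=3,\dots,n$ in turn, compose with the time-one flow of a Hamiltonian $G_j$ that is homogeneous of degree $j$ in $(u,q,r)$. The $(q,r)$-part of the Poisson bracket lowers the total degree by two, and the $(y,u)$-part lowers it by one. So terms of degree below $j$ are unchanged, and the term of degree $j$ changes by $-\Omega G_j$. Since $d_\alpha\ne0$ for $0<|\alpha|_1\le j$, a smooth real $G_j$ cancels all its non-radial terms. After rescaling, each flow is $\mathrm{id}+O(\mu)$ with all derivatives. We arrive at
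\[
\mu^{-2}\sH=\cH+\sum_{j=4}^n\mu^{j-2}Z_j+O(\mu^{n-1}),
\]
with each $Z_j$ radial and with the same bound on derivatives of the remainder. Hamilton's equations give (a).

(b) Before normalization, the $(y,v)$-components of $X$ are $\mu A+O(\mu^2)$, and
\[
\dot z_i=-\ii\omega_iz_i+\mu\sum_{0<|\alpha|_1\le3}P_{i,\alpha}+O(\mu^2),\qquad P_{i,\alpha}=-2\ii\,\partial_{\bar z_i}H_{3,\alpha}.
\]
These terms satisfy $(\Omega+\ii\omega_i)P_{i,\alpha}=-\ii d_\alpha P_{i,\alpha}$. Put $\lambda^2=\mu^{1-\theta}$ and $\Pi(y)=\sum_\alpha(d_\alpha^2+\lambda^2)^{-1}$. Keep $(y,v)$ and replace $z_i$ by
\[
z_i'=z_i+\mu V_i,\qquad V_i=-\ii\sum_\alpha\frac{d_\alpha}{d_\alpha^2+\lambda^2}P_{i,\alpha}.
\]
We have $1+|V|+|\nabla V|\le K\Pi$ and $\mu\Pi\le K\mu^\theta$, so this map tends to the identity in $C^1$. Moreover,
\[
\dot z_i'=-\ii\omega_iz_i'+\mu\sum_\alpha\frac{\lambda^2}{d_\alpha^2+\lambda^2}P_{i,\alpha}+O(\mu^2\Pi).
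\]
Evaluating $\mu A$ at $z'$ instead of $z$ costs $O(\mu^2\Pi)$. Thus $Y'=O(\lambda^2\Pi)$. Transversality gives $\int\Pi^2dy=O(\lambda^{-3})$, so $\|Y'\|_{L^2}=O(\lambda^{1/2})$.
\end{proof}

\begin{lemma}\label{euler}
For $0\le\tau\le s$ we have $T_\tau=\mathrm{id}+O(\tau)$ on $\cX$. If $f$ is supported in a fixed compact set and $q\in\{1,\infty\}$, then
\[
\Big\|f\circ T-f-\int_0^s(Xf)\circ T_\tau\,d\tau\Big\|_q\le Ks^2\|\nabla f\|_q .
\]
\end{lemma}

\begin{proof}
We have $\partial_\tau T_\tau=X_\tau\circ T_\tau$, where
\[
X_\tau(w,p)=\big(p-\tau\nabla L(w-\tau p),\,-\nabla L(w-\tau p)\big).
\]
On compact subsets of $\cX$ we have $|p|+|\nabla L(w)|=O(\mu)$. So $X_\tau-X$ is $O(\tau\mu)$ in the variables $(w,p)$, and $O(\tau)$ in the variables (\ref{chart}). In particular $X_\tau=O(1)$, which gives the first claim. For the second, integrate $\partial_\tau(f\circ T_\tau)=(X_\tau f)\circ T_\tau$ and use that $T_\tau$ preserves volume.
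\end{proof}

\section{Convergence to the diffusion of first integrals}\label{appB}

Fix a smooth nonincreasing function $\vartheta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_R=\vartheta(\cH/R)$. When $\Gamma$ is compact,
\begin{equation}\label{lyap}
S\cH=\tfrac12\Tr\Sigma-\cH-\tfrac12|v|^2,\qquad Q(\cH,\cH)\le K\cH,\qquad \cH\le F\cH\le2\cH .
\end{equation}
Consequently, for $R\ge1$,
\begin{equation}\label{cut}
Q(\chi_R,\chi_R)+|F\chi_R|+|S\chi_R|\le K\,\mathbf 1_{\{\cH\ge R\}} .
\end{equation}

\subsection{Every subsequential limit is a solution}

\paragraph{Step 1: bounds on the density.}
Let $\rho^k$ be the density of $x_k$ on the event $\{k<k_*\}$, with respect to $J_\mu dx$. Integrals involving the discrete densities refer to this measure. Put $g^k(w,p)=\beta^{-D}\rho^k(w,p/\beta)$. Let $\tilde g^k$ be the convolution of $g^k$ in $p$ with the law of $\mu\sqrt\delta\,\sigma(w)\xi$. Then $\rho^{k+1}$ is $\tilde g^k\circ T^{-1}$ times an indicator. All three densities have mass at most one. They are bounded by $K\beta^{-D(k+1)}$, hence uniformly for $k\le t/\delta$.

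A hat denotes the unitary Fourier transform in $(v,b)$ at fixed $(y,a)$, with dual variable $\zeta$. The convolution multiplies $\hat g^k$ by
\[
1-\delta\ell_\eta:=\E\,e^{-\ii\sqrt\delta\,\mathsf u\cdot\xi},\qquad \mathsf u=\sigma(w)^\top\Big(\zeta_v+\sum_i\omega_i^{-1/2}\zeta_{b_i}e_i\Big).
\]
Since $\xi$ is centered with identity covariance,
\[
|\ell_\eta|\le\min\{\tfrac12|\mathsf u|^2,\,2/\delta\},\qquad \ell_\eta\to\ell_0:=\tfrac12\Big|\sigma(y)^\top\Big(\zeta_v+\sum_i\omega_i^{-1/2}\zeta_{b_i}e_i\Big)\Big|^2\quad\text{pointwise}.
\]
Expanding the characteristic function at zero also gives a constant $c_0>0$ such that
\[
1-|1-\delta\ell_\eta|^2\ge\tfrac\delta2|\mathsf u|^2\ge\delta|\ell_\eta|\qquad\text{on }\mathcal L=\{|\zeta|\le c_0\delta^{-1/2}\}.
\]
By Plancherel's theorem,
$\|\rho^{k+1}\|_2^2\le\beta^{-D}\|\rho^k\|_2^2-\delta\int_{\mathcal L}|\ell_\eta||\hat g^k|^2$. Summing over $k$ gives
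\begin{equation}\label{energy}
\delta\sum_{k\le t/\delta}\int_{\mathcal L}|\ell_\eta|\,|\hat g^k|^2\le K_t .
\end{equation}

Regard $\rho^k,g^k,\tilde g^k$ as step functions of the time $k\delta$. Along a subsequence they converge weakly in $L^2$ and weak-$*$ in $L^\infty$ on bounded time intervals. The three limits agree, because their pairings with a fixed smooth test function differ by $O(\delta)$. Call the limit $\rho^*$. It is nonnegative, has mass at most one, and vanishes outside $\cO$. Testing against functions of compact support in $(y,a,\zeta)$ and using (\ref{energy}), we find
\begin{equation}\label{weak}
\mathbf 1_{\mathcal L}|\ell_\eta|^{1/2}J_\mu\,\hat g\ \rightharpoonup\ \ell_0^{1/2}\hat\rho^*\quad\text{weakly in $L^2$ on bounded time intervals.}
\end{equation}
Put $\cE_0(f,g)=\int\ell_0\hat f\,\overline{\hat g}$. Then (\ref{weak}) shows that $\int_0^t\cE_0(\rho^*_\tau,\rho^*_\tau)\,d\tau<\infty$.

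\paragraph{Step 2: noise and friction.}
Suppose that $f^\eta\to f$ in $H^1$, with supports in a fixed compact subset of $\cO$. We mollify $f^\eta$ because (\ref{energy}) does not control high frequencies. Let $\varsigma$ be a smooth probability density of compact support on $\R^D$, and put
\[
\sM f(w,p)=\int f(w,p+\mu\varrho u)\,\varsigma(u)\,du,\qquad\varrho=\sqrt{\delta/\mu}.
\]
Then $\varrho\to0$ and $s\varrho=\delta\sqrt\mu/\ep=o(\delta)$. The operator $\sM$ is a contraction on $L^1$ and $L^2$, and it tends strongly to the identity. So $\tilde f=\sM f^\eta$ and its $(v,b)$-derivatives converge in $L^2$ to $f$ and its derivatives. For small $\eta$ the indicator in Step 1 equals one on the support of $\tilde f$. Hence
\[
\ip{\rho^{k+1}-\rho^k}{\tilde f}=\ip{g^k-\rho^k}{\tilde f}+\ip{\tilde g^k-g^k}{\tilde f}+\ip{\tilde g^k}{\tilde f\circ T-\tilde f}.
\]
We sum each term over $k<N=\lfloor t/\delta\rfloor$.

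For the first term, put $F_0=v\cdot\nabla_v+b\cdot\nabla_b$. Then $\delta^{-1}(\tilde f(w,\beta p)-\tilde f(w,p))\to-F_0f$ in $L^2$. So the sum tends to $-\int_0^t\ip{\rho^*_\tau}{F_0f}\,d\tau$.

The second term equals $-\delta\int\ell_\eta\hat g^k\,\overline{\hat{\tilde f}}$. Outside $\mathcal L$ we have $\varrho|\zeta|\ge c_0\mu^{-1/2}$. The multiplier of $\sM$ is therefore $O(\delta^2)$ there, by the rapid decay of $\hat\varsigma$, and this region contributes $O(\delta)$ to the sum. On $\mathcal L$, the bound $|\ell_\eta|\le K|\zeta|^2$ and dominated convergence give
\[
\mathbf 1_{\mathcal L}\,\ell_\eta|\ell_\eta|^{-1/2}\,\overline{\hat{\tilde f}}\to\ell_0^{1/2}\,\overline{\hat f}\quad\text{strongly in }L^2 .
\]
By (\ref{weak}), the sum tends to $-\int_0^t\cE_0(\rho^*_\tau,f)\,d\tau$.

For the third term, note that $T(w,p+p')=T(w,p)+(sp',p')$. Therefore
\[
\|\tilde f\circ T-\sM(f^\eta\circ T)\|_1\le Ks\varrho\,\|\mu\nabla_wf^\eta\|_1=o(\delta),
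\]
because $\mu\nabla_w$ has locally bounded coefficients in the variables (\ref{chart}). Altogether,
\begin{equation}\label{master}
\ip{\rho^N}f=\ip\rin f-\int_0^t\big[\cE_0(\rho^*_\tau,f)+\ip{\rho^*_\tau}{F_0f}\big]d\tau+\mathcal T+o(1),
\end{equation}
where
\[
\mathcal T=\sum_{k<N}\ip{\tilde g^k}{\sM(f^\eta\circ T-f^\eta)}.
\]
The error in (\ref{master}) tends to zero for each $t$ and is uniformly bounded for bounded $t$. In particular $\mathcal T$ stays bounded.

\paragraph{Step 3: averaging the transverse phases.}
Take $f^\eta=f\in C_c^\infty(\cO)$. Lemmas \ref{nf} and \ref{euler} give
\[
\mathcal T=\frac s\delta\Big(\int_0^t\ip{\rho^*_\tau}{\Omega f}\,d\tau+o(1)\Big).
\]
Since $s/\delta\to\infty$, the integral vanishes. The flow of $\Omega$ preserves $\cO$ and $dx$, so it preserves $\rho^*_\tau$ for almost every $\tau$.

Let $\rho_\tau$ be the average of $\rho^*_\tau$ over the angles of $z_1,\dots,z_m$. We claim that for radial $\phi\in H^1$ of compact support,
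\begin{equation}\label{avg}
\cE(\rho_\tau,\rho_\tau)\le\cE_0(\rho^*_\tau,\rho^*_\tau),\qquad\cE_0(\rho^*_\tau,\phi)=\cE(\rho_\tau,\phi),\qquad\ip{\rho^*_\tau}{F_0\phi}=\ip{\rho_\tau}{F\phi}.
\end{equation}
Take the Fourier transform in $a$ as well. At fixed $y$, the flow of $\Omega$ rotates the plane $(\zeta_{a_i},\zeta_{b_i})$ with frequency $\omega_i$. It preserves $\hat\rho^*_\tau$ and $\hat\phi$, so in $\cE_0$ we may replace $\ell_0$ by any of its rotated copies. The $\omega_i$ are positive and distinct. The long-time average of these copies is therefore
\[
\bar\ell=\tfrac12\zeta_v^\top\Sigma_{LL}\zeta_v+\sum_i\tfrac{\nu_i}2(\zeta_{a_i}^2+\zeta_{b_i}^2),
\]
which is the symbol of $\cE$. Fatou's lemma gives $\cE(\rho^*_\tau,\rho^*_\tau)\le\cE_0(\rho^*_\tau,\rho^*_\tau)$. Each copy is at most $2(m+1)\bar\ell$, so dominated convergence gives $\cE_0(\rho^*_\tau,\phi)=\cE(\rho^*_\tau,\phi)$. The form $\cE$ is invariant under rotation of each $z_i$ separately, and the first two claims follow. The third holds because
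$F_0\phi-F\phi=\frac12\sum_i(b_i^2-a_i^2)\partial_{I_i}\phi$ has zero long-time average along $\Omega$.

\paragraph{Step 4: first integrals.}
Only this step uses $\gamma<\gamma_*$. Let $f\in H^1$ be radial with compact support in $\cO$, and take $f^\eta=f\circ\Lambda$. Since $\Lambda\to\mathrm{id}$ in $C^1$, we have $f^\eta\to f$ in $H^1$. As $R_if=0$, Lemma \ref{nf} and the Cauchy--Schwarz inequality give
\[
\|Xf^\eta-\mu(Af)\circ\Lambda\|_1\le K\mu^{1+j}.
\]
Here $j=(1-\theta)/4$, $1$ and $2$ in the three cases of the theorem. In each case $\kappa\mu^j\to0$. For the first case, choose $\theta$ small and note that $\kappa\mu^{1/4}\propto\eta^{(9-13\gamma)/8}$. For the others, use (\ref{scales}). Lemma \ref{euler} now gives
\[
f^\eta\circ T-f^\eta=\mu\int_0^s(Af)\circ\Lambda\circ T_\tau\,d\tau+o(\delta)\quad\text{in }L^1 .
\]

For smooth $f$ it follows that $\mathcal T=\kappa\big(\int_0^t\ip{\rho_\tau}{Af}\,d\tau+o(1)\big)$. Since $\kappa\to\infty$, we get $A\rho_\tau=0$ in $\cO$. The flow of $A$ preserves $\cO$ and $dx$, so it preserves $\rho_\tau$, and $A\rho_\tau=0$ on all of $\cX$.

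For $f=\phi\in\cV$ it follows that $\mathcal T\to0$. By (\ref{master}) and (\ref{avg}), $\ip{\rho^N}\phi$ converges for each $t$ to the right side of (\ref{limit}). As a function of $t$, it also converges weakly to $\ip{\rho_t}\phi$. Thus $\rho$ is a solution, and (\ref{conv}) holds along the subsequence for $f$ of compact support. This suffices in the local case.

In the global case take $\phi=\chi_R$. Integration by parts turns the right side of (\ref{limit}) into $\ip\rin{\chi_R}+\int_0^t\ip{\rho_\tau}{S\chi_R}\,d\tau$. By (\ref{cut}), this tends to $1$ as $R\to\infty$. Hence $\rho_t$ has mass one, $\mathbb P(k_*\le t/\delta)\to0$, and (\ref{conv}) extends to bounded $f$.

\subsection{Uniqueness}

\begin{lemma}\label{reg}
Under Assumption \ref{a2}, every compact subset of $\cX_+$ has a neighborhood $\cN$ such that
\[
\|f\|_{H^1(\cN)}^2\le K\big(\|f\|_2^2+\cE(f,f)\big)
\]
for all radial $f\in L^2$ with $Af=0$.
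\end{lemma}

\begin{proof}
Let $\Phi_\tau$ be the local flow of $A$, and let $W$ be one of the fields in Assumption \ref{a2}. On compact subsets of $\cX_+$, the $L^2$ norm of $Wf$ is at most $K\cE(f,f)^{1/2}$. Since $f\circ\Phi_\tau=f$, we have $(\Phi_\tau^*W)f=(Wf)\circ\Phi_\tau$, and the same bound holds for this function.

At a given point, the span of the vectors $\Phi_\tau^*W$ with $\tau$ small contains all their $\tau$-derivatives at zero. These derivatives are the brackets $\mathrm{ad}_A^jW$. So finitely many of the fields $\Phi_\tau^*W$ form a frame for the variables $(y,v,I)$ near that point. A finite covering completes the proof.
\end{proof}

Let $\rho$ now be the difference of two solutions. Let $\chi$ be a smooth radial function with $0\le\chi\le1$, $A\chi=0$, and compact support in $\cO\cap\cX_+$. Let $\cV_\chi$ be the Hilbert space of elements of $\cV$ supported in $\operatorname{supp}\chi$.

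By Lemma \ref{reg}, $u=\chi\rho$ lies in $L^2(0,t;\cV_\chi)$. Testing (\ref{limit}) with $\chi\phi$ shows that $u'\in L^2(0,t;\cV_\chi')$ and $u(0)=0$. We take the $L^2$ closure of $\cV_\chi$ as pivot space. These two inclusions imply $\frac d{dt}\|u\|_2^2=2\ip{u'}u$, by the Lions--Magenes lemma \citep[Chapter III, Lemma 1.2]{temam}. Therefore
\[
\tfrac12\|u_t\|_2^2=-\int_0^t\big[\cE(\rho,\chi^2\rho)+\ip\rho{F(\chi^2\rho)}\big]d\tau .
\]
The product rule and $\operatorname{div}F=D$ give
\[
\cE(\rho,\chi^2\rho)=\cE(u,u)-\int\rho^2Q(\chi,\chi),\qquad\ip\rho{F(\chi^2\rho)}=-\tfrac D2\|u\|_2^2+\int\rho^2\chi F\chi .
\]
Hence
\begin{equation}\label{gron}
\|\chi\rho_t\|_2^2\le D\int_0^t\|\rho_\tau\|_2^2\,d\tau+2\int_0^t\!\!\int\rho_\tau^2\big(Q(\chi,\chi)+|F\chi|\big)\,dx\,d\tau .
\end{equation}
We let $\chi\to1$ almost everywhere on $\cO$, in such a way that the last term vanishes.

\emph{Local case.} Take $\chi=(1-\vartheta(\psi/r))\mathbf 1_\cO$ with $r\to0$. Then $Q(\chi,\chi)+|F\chi|\le K\psi^{-2}\mathbf 1_{\{\psi\le2r\}}$ on $\cO$. By Lemma \ref{reg}, $\rho_\tau$ is in $H^1$ across $\partial\cO$. It vanishes outside $\cO$, so $\rho\in L^2(0,t;H^1_0(\cO))$. On $\cO$, the function $\psi$ is comparable to the distance to the boundary. Hardy's inequality gives $\int_0^t\int_\cO\rho^2\psi^{-2}<\infty$, and dominated convergence applies.

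\emph{Global case.} Take $\chi=\chi_R\prod_i\vartheta_i$, where $\vartheta_i=\vartheta(\log I_i/\log r)$. Both $\sup|F\vartheta_i|$ and $\int_{\{\cH\le2R\}}Q(\vartheta_i,\vartheta_i)$ are at most $K_R/|\log r|$. Let $r\to0$, using that $\rho$ is bounded. Then let $R\to\infty$, using (\ref{cut}) and $\rho\in L^2$.

In both cases (\ref{gron}) and Gronwall's inequality give $\rho=0$. All subsequential limits therefore agree, which proves Theorem \ref{main}. \qed

\subsection{Proof of Proposition \ref{sharp}}

Here $m=1$, $\omega=1$, and $A$ generates the geodesic flow of the sphere. This flow conserves $\mathsf j=y\times v$. Put
\[
\Psi=I^2\chi_1\,(\mathsf j_2^2-\mathsf j_1^2)/|\mathsf j|^2,
\]
and choose $\rin$ supported where $\Psi>0$. Let $\rho$ be the solution, which exists and does not depend on $\gamma$ by Theorem \ref{main}.

Suppose that (\ref{conv}) holds for some $\gamma\in[4/5,1)$. Steps 1--3 remain valid for this $\gamma$. As $m=1$, invariance under $\Omega$ makes $\rho^*$ radial, and so $\rho^*=\rho$. Apply (\ref{master}) with
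\[
f=\mathsf j_3\chi_1\in\cV,\qquad f^\eta=\mu^{-1}(w\times p)_3\,\vartheta(\mu^{-2}\sH)\,\mathbf 1_{\{w\in U\}} .
\]
We have $X\sH=0$ and $X(w\times p)_3=-(w\times\nabla L)_3=-\mu^4a^4(y_1^2-y_2^2)$. Lemma \ref{euler} gives
\[
\mathcal T=-\kappa\mu^2\Big(\int_0^t\ip{\rho_\tau}{a^4(y_1^2-y_2^2)\chi_1}\,d\tau+o(1)\Big)+o(1).
\]
After integration against any test function of $t$, the other terms in (\ref{master}) cancel in the limit, by (\ref{limit}). Since $\kappa\mu^2$ is bounded below, $\ip{\rho_\tau}{a^4(y_1^2-y_2^2)\chi_1}=0$ for almost every $\tau$.

The angular average of $a^4$ is $\frac32I^2$. The average of $y_i^2$ along a great circle is $\frac12(1-\mathsf j_i^2/|\mathsf j|^2)$. By invariance of $\rho_\tau$, it follows that $\ip{\rho_\tau}\Psi=0$ for almost every $\tau$.

On the other hand, $\Psi$ lies in the $L^2$ closure of $\cV$, as one sees by adding a small constant to its denominator. So (\ref{limit}) and the $L^2$ bound on $\rho_\tau$ give $\ip{\rho_\tau}\Psi\to\ip\rin\Psi>0$ as $\tau\to0$ outside a null set. This is a contradiction. \qed

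\section{Energy and actions for all exponents below one}\label{appC}

In this appendix the loss is non-resonant to order $n\ge3$, and $2/3<\gamma<n/(n+1)$. We use perturbed test functions, as in \citet{ek}. Let $\mathsf P$ be the transition operator of (\ref{sgd}). Call a pair $(f,f')$ \emph{attainable} if there are functions $f^\eta$, supported in a fixed compact subset of $\cX$, such that
\[
f^\eta\to f,\qquad\delta^{-1}(\mathsf Pf^\eta-f^\eta)\to f',\qquad\text{uniformly on }\{w\in U\}.
\]
Attainable pairs form a vector space.

\begin{lemma}\label{pairs}
The following pairs are attainable:
\begin{enumerate}
\item[(i)] $(0,\Omega u)$, for $u\in C_c^\infty(\cX)$;
\item[(ii)] $(0,Au)$, for radial $u\in C_c^\infty(\cX)$;
\item[(iii)] $(f,Sf)$, for $f=\mathbf 1_{\cN'}\,g\circ h$, where $\cN'$ is a relatively compact open radial set, and $g$ is smooth and vanishes near $h(\partial\cN')$.
\end{enumerate}
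\end{lemma}

\begin{proof}
Put $\mathsf Nf=\E f(w,\beta p+\mu\sqrt\delta\sigma(w)\xi)$. Then
\[
\mathsf Pf-f=\mathsf N(f\circ T-f)+(\mathsf Nf-f).
\]
The operator $\mathsf N$ is a contraction in the supremum norm, and $\mathsf Nf\to f$ uniformly for $f\in C_c$. Suppose that $f^\eta\to f$ in $C^3$, with supports in a fixed compact set. Taylor's formula and $\E|\xi|^2<\infty$ give $\mathsf Nf^\eta-f^\eta=\delta(S_0f+o(1))$ uniformly. Here $S_0+F_0$ is the second-order operator with symbol $-\ell_0$.

For (i) take $f^\eta=(\delta/s)u$, and for (ii) take $f^\eta=\kappa^{-1}u\circ\Lambda$. Both claims follow from Lemmas \ref{nf} and \ref{euler} and from (\ref{scales}).

For (iii) take $f^\eta=\mathbf 1_{\cN'}\,g(\mu^{-2}\sH,I\circ\Lambda)$, which tends to $f$ in $C^3$. We have $X\sH=0$ and $X(I\circ\Lambda)=O(\mu^{n-1})$. So
\[
\|f^\eta\circ T-f^\eta\|_\infty\le K(s\mu^{n-1}+s^2)=o(\delta),
\]
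and $(f,S_0f)$ is attainable. The difference $S_0f-Sf$ contains only angular harmonics $\alpha$ with $0<|\alpha|_1\le2$. Dividing them by $-\ii d_\alpha$ writes it as $\Omega u$ with $u\in C_c^\infty$. Now use (i).
\end{proof}

\subsection{Proof of Theorem \ref{curve}}

In the variables $(y,v,I)$, each fiber of $h$ in $\cN$ is a circle on which $A\ne0$. It is therefore one periodic orbit of the flow $\Phi_\tau$, and its period $\tau_h$ depends smoothly on $h$.

For $g\in C_c^\infty(O)$, put $f=\mathbf 1_\cN\,g\circ h$ and $\varphi=Sf-\overline{Sf}$. The function
\[
u=\tau_h^{-1}\int_0^{\tau_h}\tau\,\varphi\circ\Phi_\tau\,d\tau
\]
is smooth, radial and compactly supported. Integration by parts gives $Au=\varphi$. By Lemma \ref{pairs}, the pair $(f,\overline{Sf})$ is attainable. The chain rule shows that $\overline{Sf}=(\bar Sg)\circ h$, where $\bar S$ is the generator of (\ref{sde}).

Stop the chain when it leaves $\cN\cap h^{-1}(\mathcal K)$. Since $\E|\xi|^2<\infty$, we have $\max_{k\le t/\delta}\sqrt\delta|\xi_k|\to0$ in probability. So the largest jump of the stopped chain tends to zero in probability. For every $g\in C_c^\infty(O)$, the stopped process
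\[
f(x_k)-\delta\sum_{j<k}(\bar Sg)(h(x_j))
\]
is uniformly within $o(1)$ of a martingale for $k\le t/\delta$, and its drift is bounded. This gives tightness \citep[Theorems 3.9.1 and 3.9.4]{ek}.

Pass to a joint limit of the stopped process and its stopping time. The limiting process is continuous and solves the martingale problem for $\bar S$ up to the limiting time. That time is no earlier than the exit from the interior of $\mathcal K$. The coefficients of $\bar S$ are smooth. Martingale problems with smooth coefficients, degenerate or not, have unique solutions up to exit from a relatively compact open set \citep[Chapter 6]{sv}. This identifies the limit. \qed

\subsection{Proof of Theorem \ref{floor}}

Consider the laws of $x_{\lfloor t/\delta\rfloor}$, killed when $w_k$ leaves $U$. Along a subsequence of any sequence $\eta\to0$, their products with $dt$ converge vaguely to $dt\,\varpi_t$, where each $\varpi_t$ has mass at most one. Every attainable pair satisfies
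\[
\ip{\varpi_t}f=f(x_0)+\int_0^t\ip{\varpi_\tau}{f'}\,d\tau\quad\text{for almost every }t .
\]
We show that $\ip{\varpi_t}{|y-y_*|^2}\ge c_1>0$ for almost every $t\ge t_0$. The constant $c_1$ will depend only on $L,\sigma,\Gamma,y_*$, and $t_0$ will also depend on $x_0$. Neither depends on the subsequence. This implies the theorem, because $\Gamma$ is bounded and $w-y=O(\mu)$ on compact subsets of $\cX$.

\emph{Moments.} The pair $(\chi_R,S\chi_R)$ and (\ref{cut}) show that $\varpi_t$ has mass one. By (\ref{lyap}), $S\cH^j\le K_j-\frac12\cH^j$ for every integer $j\ge1$. Let $g$ be smooth, concave and eventually constant, with $0\le g'\le1$. Then $Sg(\cH^j)\le K_j$. Letting $g$ increase to the identity shows that all moments of $\cH$ are locally bounded in $t$.

Using the cutoffs $\chi_R$, we may therefore apply the identity above to $(P,SP)$ for any polynomial $P$ in $h$. In particular, $\ip{\varpi_t}{\cH^4}\le K$ for large $t$. Since $SI_i=\nu_i-I_i$, we also have $\ip{\varpi_t}{I_i}\ge\frac12\min_\Gamma\nu_i$ for $t\ge1$.

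\emph{The force at $y_*$ fluctuates.} Choose $e\in T_{y_*}\Gamma$ such that the numbers $r_i=e\cdot\nabla\omega_i(y_*)$ are not all zero. Put $G=\sum_ir_iI_i$. Then
\[
SG^2=-2G^2+2G\sum_ir_i\nu_i+2\sum_ir_i^2\nu_iI_i .
\]
So $\mathsf m(t)=\ip{\varpi_t}{G^2}$ satisfies $\mathsf m'\ge c_2-2\mathsf m-K\sqrt{\mathsf m}$ for $t\ge1$, with $c_2>0$. It follows that $\mathsf m(t)\ge c_3>0$ for large $t$.

\emph{The force must balance.} Extend $e$ to a smooth vector field $Y$ on $\Gamma$ whose covariant derivative $\mathrm DY$ vanishes at $y_*$. Then
\[
A(G\,v\cdot Y)=G\Big(v\cdot\mathrm D_vY-\sum_iI_i\,Y\cdot\nabla\omega_i\Big)=-G^2+O\big(\cH^2|y-y_*|\big).
\]
Apply Lemma \ref{pairs}(ii) to $u=\chi_R\,G\,v\cdot Y$, and let $R\to\infty$. Since $A\chi_R=0$, the left side has zero mean under $\varpi_t$ for almost every $t$. Therefore, for almost every large $t$,
\[
c_3\le\mathsf m(t)\le K\,\ip{\varpi_t}{\cH^4}^{1/2}\,\ip{\varpi_t}{|y-y_*|^2}^{1/2}.
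\]
The bound on the fourth moment now gives the required $c_1$. \qed

\end{document}
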